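# The Gaussian Context-Aware CEO Problem: A Quadratic SNR Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sensors observe the sum of a discrete source, a common Gaussian context, and independent Gaussian noises. Only the CEO knows the context. For a source on $\{0,1\}$ and noise variance $1/\gamma$, Seo, Lim, and Kim (2023) showed that Gaussian test channels achieve an error exponent per rate of $\gamma/4$, and they left the optimum undetermined. We find how far this bound can be improved, for every finite real source alphabet with unit minimum distance. First, for each fixed context variance, the optimal exponent has order $\gamma+\gamma^2$. Gaussian test channels therefore lose an unbounded factor at high SNR. The quadratic order is attained by binary test channels with a soft threshold, and the converse holds for arbitrary block codes. Second, for $\gamma\le1$, the value $\gamma/4$ is optimal up to an explicit factor that tends to one as the context variance grows. At unit context variance this factor is below $1+6\times10^{-9}$. We also show that deterministic scalar quantizers with Slepian–Wolf coding reach exactly the order $\gamma^{3/2}$ at high SNR, and we find the high-SNR order for generalized Gaussian noise.

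## I. Introduction

The readings in a sensor network often share an offset, such as ambient light or temperature, that the fusion center measures and the sensors do not. A sensor that knew the offset could subtract it and make a reliable local decision. Without it, the sensor does not know where its decision threshold belongs. A natural response is to describe the reading in a way that treats all offsets alike, as a Gaussian test channel does. This paper asks how much that response loses.

Our setting is the CEO problem of Berger, Zhang, and Viswanathan [1], in which the error frequency for a discrete source decays exponentially in the sum rate. Seo, Lim, and Kim [2] added context information at the CEO and studied the exponent per rate, $\alpha$, for finite alphabets. Their example [2, Sec. VI] is the offset model $Y_\ell=X+S+N_\ell$, with $X\in\{0,1\}$ and Gaussian $S$ and $N_\ell$. Because the optimization over test channels is nonconvex, they evaluated Gaussian test channels only. This gave $\alpha\ge\gamma/4$, where $1/\gamma$ is the noise variance. We know of no better scheme and no converse for this model.

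Earlier work gives some reason to trust Gaussian test channels. They are optimal in the quadratic Gaussian CEO problem [3]. They are also optimal in quadratic Gaussian Wyner–Ziv coding, where hiding the side information from the encoder costs nothing [4]. CEO problems with non-Gaussian continuous sources are treated in [5], [6], where the distortion decays polynomially in the rate. The work closest to our converse is by Barnes and Özgür [7], who bound the Fisher information of a processed Gaussian sample by $2\gamma$ times a mutual information; see also [8]. That bound is linear in $\gamma$, which suggests that $\alpha$ is linear too.

We show that the linear law holds at low SNR and fails at high SNR. Our contributions are the following.

- For each fixed context variance, $\alpha$ has order $\gamma+\gamma^2$ (Theorem 1). The upper and lower bounds have explicit constants and hold at every SNR.
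- For $\gamma\le1$, no code beats $\gamma/4$ by more than a factor that approaches one exponentially fast in the context variance (Theorem 2). The proof rests on a sharp inequality between Chernoff information and mutual information.
- At high SNR and fixed context variance, deterministic scalar quantization with Slepian–Wolf coding has order $\gamma^{3/2}$ (Theorem 3). For noise with density proportional to $\exp(-|x/\sigma|^\rho)$, the optimal order as $\sigma\to0$ is $\sigma^{-2-\rho}$ (Theorem 4).

Section II states the problem and the main theorems. Sections III and IV prove achievability and the converse. Section V treats scalar quantizers and other noise laws, Section VI returns to the example of [2], and Section VII lists what remains open.

## II. Problem Statement and Main Result

### A. Problem Statement

Let $\mathcal X\subset\mathbb R$ be finite with minimum distance one. After a translation, $\{0,1\}\subset\mathcal X$. The source $X$ has pmf $p$, with $p(x)>0$ on $\mathcal X$. Sensor $\ell\in[1:L]$ observes

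$$Y_\ell(t)=X(t)+S(t)+N_\ell(t),\qquad t\in[1:n].$$

All variables on the right are independent, and their laws do not depend on $t$ or $\ell$. The context is $S\sim\mathcal N(0,\sigma_S^2)$ with $\sigma_S>0$. Except in Theorem 4, the noise is $\mathcal N(0,\sigma^2)$, and we call $\gamma=\sigma^{-2}$ the SNR.

Sensor $\ell$ maps $Y_\ell^n$ to a message $V_\ell$ with at most $e^{nR_\ell}$ values. The CEO estimates $X^n$ from the messages and $S^n$. Let $P_e(R)$ be the infimum of $\frac1n\sum_t\mathbb P[\widehat X(t)\ne X(t)]$ over all $L$, all $n$, and all codes with $\sum_\ell R_\ell\le R$. This agrees with the iterated limit in [2], since codes can be concatenated and sensors left idle. We study

$$\alpha=\lim_{R\to\infty}\frac{-\log P_e(R)}{R}.$$

We do not assume that the limit exists. Every lower bound on $\alpha$ is proved for the limit inferior, and every upper bound for the limit superior.

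*Notation:* Logarithms are natural, $\Phi$ is the standard normal distribution function, and $h_2$ is the binary entropy. We write $a_\pm=\max\{\pm a,0\}$, and $a\asymp b$ means that $a/b$ stays between two positive constants. The density of $S$ is $g$, and the density of $X+S$ is $f(z)=\sum_xp(x)g(z-x)$.

### B. Main Result

For pmfs $P,P'$, let $d_\lambda(P,P')=-\log\sum P^{1-\lambda}P'^{\lambda}$ and $C(P,P')=\max_{\lambda\in[0,1]}d_\lambda(P,P')$.

**Definition 1.** A *test channel* $W$ is a Markov kernel from $\mathbb R$ to a finite set. When its input is $z+N$, let $Q_z$ be the law of its output $U$, and let $I_z=I(U;N)$. Put

$$r(W)=\int f(z)I_z\,dz=I(U;Y|X,S),\qquad B_s=d_{1/2}(Q_s,Q_{s+1}),\qquad C_s=C(Q_s,Q_{s+1}).$$

We discard outputs of probability zero, so that $Q_z(u)>0$ for all $z$ and $u$. Concavity in $\lambda$ gives $C_s\le2B_s$. For Gaussian noise, data processing gives $C_s\le\gamma/8$.

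The context variance enters our bounds only through

$$\vartheta=\sum_{k\in\mathbb Z}g\big(k+\tfrac12\big)=\sum_{k\in\mathbb Z}(-1)^ke^{-2\pi^2k^2\sigma_S^2}.$$

The second form follows from Poisson summation. In particular, $0<\vartheta<1$ and $\vartheta\ge1-2e^{-2\pi^2\sigma_S^2}$.

**Theorem 1.** For all $\gamma>0$ and $\sigma_S>0$,

$$\max\Big\{\frac\gamma4,\ \frac{9\gamma^2}{2048\pi^2}\Big\}\ \le\ \alpha\ \le\ \frac1\vartheta\max\Big\{\gamma,\ \frac{\gamma^2}{32}\Big\}.$$

Moreover, $\alpha\le(1+o(1))\,\gamma^2/(27\pi^2\vartheta)$ as $\gamma\to\infty$.

**Theorem 2.** For all $0<\gamma\le1$ and $\sigma_S>0$,

$$\frac\gamma4\le\alpha\le\frac{\gamma}{4\vartheta}.$$

*Proof.* Section III proves the lower bounds, of which $\gamma/4$ is due to [2]. Section IV proves the upper bounds. ∎

The two factors of $\gamma$ in Theorem 1 have different origins. Consider a test channel that outputs $0$ below a short interval, outputs $1$ above it, and randomizes smoothly inside it. If the interval lies well between $S$ and $S+1$, a misleading output requires a noise excursion of constant size. The sensor then contributes an exponent of order $\gamma$. On the other hand, a typical noise sample barely changes the output law, so the rate $I(U;Y|X,S)$ has order $1/\gamma$.

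Our proofs relate to earlier work as follows.

- Spreading thresholds across sensors is familiar from one-bit estimation [9]. Our $\sin^2$ profile comes from the classical minimization of Fisher information on an interval; see [10]. Raz [11] used a smooth profile in a similar way, to turn a linear cost into a quadratic one.
- The converse starts from the genie-aided reduction of [1], [2] and the tilting method of [12]. The first term of Lemma 3 is the inequality of [7], where it is integrated along a path to bound the Jensen–Shannon divergence. Chernoff information behaves differently. We need a second-order term to bound it sharply at low SNR, and no bound linear in $\gamma$ holds at high SNR.

## III. Proof of Achievability

We compute the rate and the exponent of one soft threshold, and then combine its translates. Propositions 1 and 2 also apply to the noise laws of Theorem 4.

### A. Coding Rate

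**Proposition 1.** Let $W_1,\dots,W_L$ be test channels that are continuous almost everywhere in the input. If $R>H(X)+\sum_\ell r(W_\ell)$, then $P_e(R)$ is at most the minimum error probability of estimating $X$ from $(U^L,S)$.

*Proof.* We use the Berger–Tung theorem [13]; see also [2, Prop. 1]. It says that for finite-valued $(X,S,Y^L)$ with any joint law, the error probability of any estimator based on $(U^L,S)$ can be approached at any sum rate above

$$I(U^L;Y^L|S)=H(U^L|S)-\sum_\ell H(U_\ell|Y_\ell).$$

Apply it to finite dyadic quantizations of $S$ and $Y_\ell$, and let the quantizations refine and exhaust the line. The test-channel outputs can be coupled to agree with the unquantized ones with probability tending to one. They are finite-valued, so martingale and bounded convergence show that the entropies and the minimum error probability converge.

In the original model, the pairs $(Y_\ell,U_\ell)$ are independent given $(X,S)$. Hence $I(U^L;Y^L|S)=I(U^L;X|S)+\sum_\ell r(W_\ell)$, and the first term is at most $H(X)$. ∎

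For $0<w<1$, the *soft threshold of width $w$* is the binary test channel

$$W(1|y)=\sin^2\varphi(y),\qquad \varphi(y)=\frac{\pi}{2w}\min\{y_+,w\}.$$

Width $w=0$ denotes the hard threshold $W(1|y)=\mathbf 1\{y>0\}$.

**Lemma 1.** For $0<w<1$, the soft threshold satisfies $\int_{\mathbb R} I_z\,dz\le\pi^2/(2w\gamma)$.

*Proof.* Write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb E[F]\log\mathbb E[F]$. Then

$$I_z=\operatorname{Ent}\big(\sin^2\varphi(z+N)\big)+\operatorname{Ent}\big(\cos^2\varphi(z+N)\big).\tag{1}$$

The Gaussian logarithmic Sobolev inequality [14] states that $\operatorname{Ent}(\psi(N)^2)\le2\sigma^2\,\mathbb E[\psi'(N)^2]$ for Lipschitz $\psi$. Thus $I_z\le2\sigma^2\,\mathbb E[\varphi'(z+N)^2]$. Integrate over $z$ and use $\int\varphi'^2=\pi^2/(4w)$. ∎

### B. Detection Error Probability

**Lemma 2.** For $0\le w<1$, the threshold of width $w$ satisfies $\int_{\mathbb R} B_s\,ds\ge\gamma(1-w)^3/48$.

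*Proof.* For $s\in[w-1,0]$, put $a=\min\{-s,\,s+1-w\}$ and $\epsilon=\Phi(-a/\sigma)$. Both $Q_s(1)$ and $Q_{s+1}(0)$ are at most $\epsilon\le1/2$. The divergence $d_{1/2}$ between two Bernoulli laws increases as their parameters move apart. Therefore

$$e^{-2B_s}\le4\epsilon(1-\epsilon)=1-(1-2\epsilon)^2\le e^{-\gamma a^2/2}.\tag{2}$$

For the last step, note that $(1-2\epsilon)^2$ is the standard Gaussian measure of the square $[-a/\sigma,a/\sigma]^2$, which contains the disc of radius $a/\sigma$. Integrating $B_s\ge\gamma a^2/4$ over $[w-1,0]$ gives the claim. ∎

### C. Final Step of Achievability

**Proposition 2.** Let $W$ be a binary test channel with $W(1|y)$ nondecreasing and $0<\int I_z\,dz<\infty$. Then

$$\alpha\ge\frac{\int_{\mathbb R} B_s\,ds}{\int_{\mathbb R} I_z\,dz}.$$

*Proof.* For an integer $m$, use one sensor with test channel $W_j(\cdot|y)=W(\cdot|y-j/m)$ for each $|j|\le m^2$. Then

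$$\sum_jr(W_j)=\int I_z\sum_jf(z+j/m)\,dz\le\big(m+\|f'\|_1\big)\int I_z\,dz.$$

Fix $T>0$. Outside an event of probability $e^{-\Omega(m^2)}$, the context $s$ satisfies $|x+s|\le m/2$ for all $x\in\mathcal X$. Take such an $s$ and source letters $x<x'$. Since $x'\ge x+1$, monotonicity shows that the divergence $d_{1/2}$ between the two laws of $U^L$ is at least

$$\sum_jB_{x+s-j/m}\ge m\Big(\int_{-T}^TB_z\,dz-o(1)\Big).$$

The $o(1)$ is uniform in $s$, because $B_z$ is uniformly continuous on $[-T,T]$. The union and Bhattacharyya bounds give an error probability of at most

$$|\mathcal X|\exp\Big(-m\int_{-T}^TB_z\,dz+o(m)\Big)+e^{-\Omega(m^2)}.$$

Apply Proposition 1 with the largest $m$ that the rate $R$ allows. Let $R\to\infty$, and then $T\to\infty$. ∎

Lemmas 1 and 2 now give

$$\alpha\ge\frac{w(1-w)^3}{24\pi^2}\,\gamma^2,$$

which equals $9\gamma^2/(2048\pi^2)$ at $w=1/4$.

For completeness, we recall the scheme of [2]. Each of $L$ test channels adds independent Gaussian noise of variance $v$. Each costs $\frac12\log(1+\sigma^2/v)$, and the error probability is at most $|\mathcal X|e^{-L/(8(\sigma^2+v))}$. For fixed $L$, a fine finite quantization of the outputs approximates the error probability and does not increase the cost. Apply Proposition 1 and let $L\to\infty$, then $v\to\infty$. This gives $\alpha\ge\gamma/4$.

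## IV. Proof of Converse

We reduce an arbitrary block code to an inequality for one test channel on the interval $[0,1]$, and then prove that inequality.

### A. Coding Rate Analysis

Fix a code and a time $t$. Let $\zeta$ collect the values of $X$ and $S$ at all other times. Given $\zeta$, the observations at the other times are independent across sensors and independent of everything at time $t$. They act as private randomness, so $V_\ell$ is the output of a test channel $W_{\ell,t,\zeta}$ with input $Y_\ell(t)$. The samples $Y_\ell(t)$ are independent given $(X^n,S^n)$, and hence

$$nR_\ell\ge I(V_\ell;Y_\ell^n|X^n,S^n)\ge\sum_tI(V_\ell;Y_\ell(t)|X^n,S^n)=\sum_t\mathbb E_\zeta\, r(W_{\ell,t,\zeta}).\tag{3}$$

For a single test channel, write $q_u(z)=Q_z(u)$ and define

$$J_z=\sum_u\frac{q_u'(z)^2}{q_u(z)},\qquad M_z=\sum_uq_u(z)\big[(\log q_u)''(z)\big]_-^2.$$

Let $\bar I,\bar J,\bar M$ be the integrals of $I_z,J_z,M_z$ over $[0,1]$.

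**Lemma 3.** Every test channel satisfies $(\log q_u)''\ge-\gamma$, $\ \bar J^2\le\bar M$, and

$$I_z\ge\frac{J_z}{2\gamma}+\frac{M_z}{4\gamma^2}.$$

*Proof.* Differentiating the Gaussian convolution shows that, given $U=u$, the variable $N/\sigma$ has mean $\mu=\sigma(\log q_u)'$ and variance $v=1+\sigma^2(\log q_u)''$. The first claim follows from $v>0$.

Gaussian laws maximize entropy for a given variance. The relative entropy of this conditional law from $\mathcal N(0,1)$ is therefore at least

$$\tfrac12(\mu^2+v-1-\log v)\ge\tfrac12\mu^2+\tfrac14(1-v)_+^2.$$

Averaging over $u$ gives the bound on $I_z$.

Finally, $\sum_uq_u''=0$ gives $J_z=-\sum_uq_u(\log q_u)''\le\sqrt{M_z}$. Integrate and apply Cauchy–Schwarz. ∎

### B. Detection Error Probability

The number of sensors is unlimited at a fixed sum rate. We therefore need a testing bound whose remainder does not grow with $L$.

**Lemma 4.** For each $\delta>0$ and $b<\infty$, there is $K<\infty$ with the following property. If $P=\prod_\ell P_\ell$ and $P'=\prod_\ell P'_\ell$ are positive pmfs on a finite product set, and $C(P_\ell,P'_\ell)\le b$ for all $\ell$, then

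$$-\log\sum\min\{P,P'\}\le(1+\delta)\sum_\ell C(P_\ell,P'_\ell)+K.$$

*Proof.* Fix $\epsilon\in(0,1/2)$. Let $\lambda$ maximize $d_\lambda(P,P')$ over $[\epsilon,1-\epsilon]$, and call the maximum $d$. Put $T=\log(P'/P)=\sum_\ell T_\ell$. Take expectations under the product law $e^dP^{1-\lambda}P'^\lambda$, so that $\mathbb ET=-\partial_\lambda d_\lambda$. We have

$$\sum\min\{P,P'\}=e^{-d}\,\mathbb E\, e^{-\lambda T_+-(1-\lambda)T_-}.$$

Jensen's inequality gives

$$-\log\sum\min\{P,P'\}\le d+\lambda(\mathbb ET)_++(1-\lambda)(\mathbb ET)_-+\sqrt{\operatorname{Var}T}.$$

If $\lambda$ is interior, then $\mathbb ET=0$. If $\lambda=\epsilon$, concavity and $d_1=0$ give $0\le\mathbb ET\le d/(1-\epsilon)$. The other endpoint is symmetric. In every case, the first three terms total at most $d/(1-\epsilon)$.

There is a constant $K_\epsilon$ such that $x^2e^{\lambda x}\le K_\epsilon(e^{x/2}-1)^2$ for all real $x$ and all $\lambda\in[\epsilon,1-\epsilon]$. Hence

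$$\operatorname{Var}T\le\sum_\ell\mathbb ET_\ell^2\le e^bK_\epsilon\sum_\ell\big\|\sqrt{P_\ell}-\sqrt{P'_\ell}\big\|^2\le2e^bK_\epsilon\, d_{1/2}(P,P')\le2e^bK_\epsilon\, d.$$

Choose $\epsilon$ with $1/(1-\epsilon)\le1+\delta/2$, and bound the square root by $\delta d/2+K$. The claim follows from $d\le\sum_\ell C(P_\ell,P'_\ell)$. ∎

The next proposition also applies to the noise laws of Theorem 4.

**Proposition 3.** Let $\nu$ be a probability density with $D(\nu\|g)<\infty$. If $\int\nu(s)C_s\,ds\le\kappa\, r(W)$ for every test channel $W$, then $\alpha\le\kappa$.

*Proof.* Reveal $\zeta$ to the CEO and count errors only when $X(t)\in\{0,1\}$. Apply Lemma 4 with $b$ equal to the Chernoff information between $N$ and $N+1$. This gives

$$\mathbb P[\widehat X(t)\ne X(t)\mid\zeta]\ge c\int g(s)\exp\Big(-(1+\delta)\sum_\ell C_s(W_{\ell,t,\zeta})\Big)ds,$$

where $c=\min\{p(0),p(1)\}e^{-K}$. By Jensen's inequality under $\nu$, the right side is at least

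$$c\,\exp\Big(-D(\nu\|g)-(1+\delta)\kappa\sum_\ell r(W_{\ell,t,\zeta})\Big).$$

Average over $t$ and $\zeta$, apply Jensen's inequality again, and use (3). We obtain $P_e(R)\ge c'e^{-(1+\delta)\kappa R}$, where $c'>0$ does not depend on $n$, $L$, or $R$. Since $\delta$ is arbitrary, $\alpha\le\kappa$. ∎

**Corollary 1.** If every test channel satisfies $C_0\le\kappa\bar I$, then $\alpha\le\kappa/\vartheta$.

*Proof.* Let $G(z)=\sum_{k\in\mathbb Z}g(z+k)$ and $\tau=e^{-2\pi^2\sigma_S^2}$. Poisson summation and Jacobi's triple product give

$$G(z)=\prod_{k\ge1}(1-\tau^{2k})\big(1+2\tau^{2k-1}\cos2\pi z+\tau^{4k-2}\big)\ge G(\tfrac12)=\vartheta.$$

Define

$$A(z)=\begin{cases}\sum_{k\ge0}g(z-k),&z\le-\frac12,\\[2pt] \vartheta-\sum_{k\ge1}g(z+k),&z\ge-\frac12.\end{cases}$$

Both expressions equal $\vartheta/2$ at $z=-1/2$. The function $A$ increases from $0$ to $\vartheta$, and its derivative is bounded with Gaussian tails. The difference $A(z)-A(z-1)$ equals $g(z)$ for $|z|\ge1/2$. For $|z|<1/2$, it equals $g(z)+\vartheta-G(z)\le g(z)$.

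Thus $\nu(s)=\vartheta^{-1}\sum_xp(x)A'(s-x)$ is a probability density with $D(\nu\|g)<\infty$ and $\int_{z-1}^z\nu\le f(z)/\vartheta$. Applying the hypothesis to translates of $W$ gives

$$\int\nu(s)C_s\,ds\le\kappa\int\nu(s)\int_s^{s+1}I_z\,dz\,ds\le\frac\kappa\vartheta\, r(W).$$

Proposition 3 completes the proof. ∎

### C. Final Step of Converse

By Corollary 1, the following proposition gives all the upper bounds in Theorems 1 and 2.

**Proposition 4.** Every test channel satisfies the following.

1. If $\gamma\le1$, then $C_0\le\frac\gamma4\bar I$.
2. For every $\gamma$, $\ C_0\le\max\{\gamma,\gamma^2/32\}\,\bar I$.
3. As $\gamma\to\infty$, $\ C_0\le(1+o(1))\frac{\gamma^2}{27\pi^2}\bar I$, uniformly over test channels.

Part 1 uses an inequality for a single output letter, which is proved in the Appendix.

**Lemma 5.** Let $q$ be a positive $C^2$ function on $[0,1]$ with $(\log q)''\ge-1$. For every $\lambda\in[0,1]$,

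$$(1-\lambda)q(0)+\lambda q(1)-q(0)^{1-\lambda}q(1)^\lambda\le\frac18\int_0^1\frac{q'^2}q+\frac3{80}\int_0^1q\,\big[(\log q)''\big]_-^2.$$

*Proof of Proposition 4.*

*Part 1.* For $\gamma\le1$, Lemma 3 gives $\frac\gamma4\bar I\ge\bar J/8+\bar M/16$. We show that $C_0$ is at most this quantity. If $\bar M\ge2$, this follows from $C_0\le1/8$.

Suppose $\bar M<2$. Summing Lemma 5 over the functions $q_u$ gives

$$1-e^{-C_0}\le H:=\frac{\bar J}8+\frac{3\bar M}{80}.$$

Since $\bar J\le\sqrt{\bar M}$, we have $H\le0.18\sqrt{\bar M}<0.26$. Therefore

$$C_0\le-\log(1-H)\le H+\frac{H^2}{2(1-H)}\le H+\frac{\bar M}{40}=\frac{\bar J}8+\frac{\bar M}{16}.$$

*Part 2.* The curve $z\mapsto\sqrt{Q_z}$ lies on the unit sphere and has speed $\sqrt{J_z}/2$. By Cauchy–Schwarz,

$$\angle\big(\sqrt{Q_z},\sqrt{Q_{z'}}\big)\le\tfrac12\sqrt{(z'-z)\bar J},\qquad0\le z\le z'\le1.\tag{4}$$

In particular, if $\bar J<\pi^2$, then

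$$C_0\le2B_0\le-2\log\cos\big(\tfrac12\sqrt{\bar J}\big).\tag{5}$$

The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$ and is below one at $x=\sqrt2$. So $C_0\le\bar J/2$ when $\bar J\le8$. When $\bar J>8$, we have $C_0\le\gamma/8\le\gamma\bar J/64$. Now use $\bar J\le2\gamma\bar I$ from Lemma 3.

*Part 3.* Fix $\beta\in(0,\pi/2)$. If $\bar J\le4\beta^2$, then (5) gives $C_0\le K_\beta\bar J$ for a constant $K_\beta$.

Otherwise, put $w=4\beta^2/\bar J<1$, $z=(1-w)/2$, and $z'=(1+w)/2$. By (4), the total variation distance between $Q_z$ and $Q_{z'}$ is at most $\sin\beta$. Define $a>0$ by $2\Phi(-a)=1-\sin\beta$. Every set $\mathcal A$ of outputs then satisfies

$$\max\{Q_z(\mathcal A),\,Q_{z'}(\mathcal A^c)\}\ge\Phi(-a).$$

For a nonempty proper subset $\mathcal A$, the Neyman–Pearson lemma for two Gaussian means gives

$$\big|\Phi^{-1}(Q_y(\mathcal A))-\Phi^{-1}(Q_{y'}(\mathcal A))\big|\le\sqrt\gamma\,|y-y'|.\tag{6}$$

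Use (6) to move from $z$ to $0$ and from $z'$ to $1$. This yields

$$e^{-C_0}\ge\min_{\mathcal A}\big[Q_0(\mathcal A)+Q_1(\mathcal A^c)\big]\ge\Phi\Big(-a-\frac{1-w}2\sqrt\gamma\Big).$$

Hence $C_0\le\gamma(1-w)^2/8+O_\beta(\sqrt\gamma)$. Since $w(1-w)^2\le4/27$,

$$\frac{C_0}{\bar J}=\frac{wC_0}{4\beta^2}\le\frac{\gamma}{216\beta^2}+O_\beta(\sqrt\gamma).$$

In both cases, $\bar J\le2\gamma\bar I$ gives $C_0\le\big(\gamma^2/(108\beta^2)+O_\beta(\gamma^{3/2})\big)\bar I$. Let $\gamma\to\infty$, and then $\beta\to\pi/2$. ∎

## V. Scalar Quantizers and Other Noise Laws

The randomness in a soft threshold is supplied by a block codebook. The next result shows that scalar quantization and binning cannot replace it.

Let $\alpha_{\rm sq}$ be the exponent per rate for the following class of schemes. Each sensor applies its own fixed finite-valued function to every sample and encodes the resulting sequence. The CEO must recover all these sequences with vanishing error probability as $n\to\infty$, as in Slepian–Wolf coding [15]. The quantizer cells may be arbitrary measurable sets.

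**Theorem 3.** For Gaussian noise and fixed $\sigma_S$, $\ \alpha_{\rm sq}\asymp\gamma^{3/2}$ as $\gamma\to\infty$.

*Proof.* For deterministic test channels, the minimum Slepian–Wolf sum rate is $H(U^L|S)$. It lies between $\sum_\ell r(W_\ell)$ and $H(X)+\sum_\ell r(W_\ell)$. The best error frequency is the minimum error probability of estimating $X$ from $(U^L,S)$. So the proofs of Propositions 2 and 3 and Corollary 1 apply to $\alpha_{\rm sq}$, with deterministic test channels only.

The hard threshold has $\int I_z\,dz=\sigma\int h_2(\Phi(x))\,dx$. Together with Lemma 2, this gives the lower bound.

For the upper bound, let $W$ be deterministic. Then $I_z=H(Q_z)\ge h_2(Q_z(\mathcal A))$ for every set $\mathcal A$. The ratio $\Phi'(x)/h_2(\Phi(x))$ is continuous and vanishes as $|x|\to\infty$, so it is bounded by some $K$. By (6),

$$\Big|\frac{d}{dz}Q_z(\mathcal A)\Big|\le K\sqrt\gamma\,I_z.$$

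The total variation distance between $Q_0$ and $Q_1$ is thus at most $K\sqrt\gamma\,\bar I$. It is also at least $1-e^{-C_0}$. Therefore

$$C_0\le(1+C_0)(1-e^{-C_0})\le K(1+\gamma/8)\sqrt\gamma\,\bar I,$$

and Corollary 1 applies. ∎

Changing the noise law separates the two factors in the quadratic law. The rate supplies a factor $\sigma^{-2}$, and the noise tail supplies the other.

**Theorem 4.** Fix the source, $\sigma_S$, and $\rho>0$. If the noise density is proportional to $\exp(-|x/\sigma|^\rho)$, then $\alpha\asymp\sigma^{-2-\rho}$ as $\sigma\to0$.

*Proof.* For achievability, use the soft threshold with $w=1/4$. Both $\psi=\sin\varphi$ and $\psi=\cos\varphi$ are $2\pi$-Lipschitz. For any $F\ge0$ and $c>0$,

$$\operatorname{Ent}(F)\le\mathbb E[F\log(F/c)-F+c]\le\mathbb E[(F-c)^2]/c.$$

Take $F=\psi(z+N)^2$ and $c=\psi(z)^2+\sigma^2$. Then $|F-c|\le4\pi\psi(z)|N|+4\pi^2N^2+\sigma^2$. Since $\mathbb EN^4=O(\sigma^4)$, equation (1) gives $I_z=O(\sigma^2)$ uniformly in $z$.

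For $|z|>1$, the bound $h_2(x)\le2\sqrt x$ and Markov's inequality for $N^4$ give

$$I_z\le h_2\big(\mathbb P[N>|z|/2]\big)=O(\sigma^2/z^2).$$

Thus $\int I_z\,dz=O(\sigma^2)$. For $s\in[-1/2,-1/4]$, the argument for the first inequality of (2) gives $B_s\ge-\frac12\log(4\,\mathbb P[N>1/4])=\Omega(\sigma^{-\rho})$. Proposition 2 yields the lower bound.

For the converse, take any test channel. On $[0,1]$, the densities of $N$ and $N+1$ are both at least a constant times $\sigma^{-1}\exp(-\sigma^{-\rho})$. Data processing then gives $B_s=O(\sigma^{-\rho})$, and so

$$C_s\le2(1+B_s)(1-e^{-B_s})\le O(\sigma^{-\rho})\,\big\|\sqrt{Q_s}-\sqrt{Q_{s+1}}\big\|^2.\tag{7}$$

Since $\|\sqrt P-\sqrt Q\|^2\le D(P\|Q)$, for every $y$ we have

$$\big\|\sqrt{Q_z}-\sqrt{Q_{z'}}\big\|^2\le2D(W(\cdot|y)\|Q_z)+2D(W(\cdot|y)\|Q_{z'}).$$

Suppose $|z-z'|\le\sigma$, and integrate against the minimum of the densities of $z+N$ and $z'+N$. This minimum has mass at least $\omega=\mathbb P[|N|>\sigma/2]$, which does not depend on $\sigma$. The left side is therefore at most $2(I_z+I_{z'})/\omega$.

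Divide $[s,s+1]$ into $k=\lceil1/\sigma\rceil$ equal steps. The triangle and Cauchy–Schwarz inequalities give

$$\big\|\sqrt{Q_s}-\sqrt{Q_{s+1}}\big\|^2\le\frac{4k}\omega\sum_{j=0}^kI_{s+j/k}.$$

With (7), this yields $\int_0^1C_s\,ds\le O(\sigma^{-2-\rho})\int_0^2I_z\,dz$. The density $f$ is bounded below on $[0,2]$, so the last integral is $O(r(W))$. Apply Proposition 3 with $\nu$ uniform on $[0,1]$. ∎

## VI. Example

Take $\mathcal X=\{0,1\}$ and $\sigma_S^2=1$, as in [2, Fig. 2]. Then $1/\vartheta<1+6\times10^{-9}$. For every noise variance $\sigma^2\ge1$, the bound $1/(4\sigma^2)$ of [2] is the optimal exponent to within that factor.

Soft thresholds beat that bound for all $\gamma\ge562$. At $\sigma=0.01$, they achieve an exponent per nat above $44{,}500$, compared with $2{,}500$ for Gaussian test channels.

The exponent depends strongly on who knows the context.

| Context known to | Schemes allowed | Exponent per rate as $\gamma\to\infty$ |
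|---|---|---|
| Nobody | All | $0$ |
| CEO | Gaussian test channels [2] | $\gamma/4$ |
| CEO | Scalar quantizers with Slepian–Wolf coding | $\asymp\gamma^{3/2}$ |
| CEO | All | $\asymp\gamma^2$ |
| CEO and sensors | All | at least $e^{\gamma/8-o(\gamma)}$ |

For the first row, even exact knowledge of $X+S$ leaves a positive error probability, whatever the rate. The no-context value $1/(4(\sigma^2+\sigma_S^2))$ given in [2] applies instead to a model in which each sensor has its own independent offset.

For the last row, each sensor subtracts $S$ and thresholds at $1/2$. This costs $h_2(\Phi(-\sqrt\gamma/2))=e^{-\gamma/8+o(\gamma)}$ per sensor. By (2), each sensor contributes an exponent of at least $\gamma/16$. In view of Theorem 1, hiding the context from the sensors costs a factor that is exponential in the SNR.

## VII. Conclusion

For fixed context variance, the exponent per rate of the Gaussian context-aware CEO problem has order $\gamma+\gamma^2$. The bound $\gamma/4$ of Seo, Lim, and Kim can be improved by a factor of order $\gamma$ at high SNR, and by no larger order. For $\gamma\le1$, it cannot be improved by more than the factor $1/\vartheta$.

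We have not determined the leading constant at high SNR, where our bounds differ by the factor $2048/(243\vartheta)\approx8.43/\vartheta$. We have also not located the SNR at which Gaussian test channels first cease to be optimal in the limit $\sigma_S\to\infty$. Our results place it between $1$ and $562$.

## Appendix: Proof of Lemma 5

The claim is trivial if $q(0)=q(1)$. Otherwise, by scaling and reflection, assume $q(0)=e^{-2t}$ and $q(1)=e^{2t}$ with $t>0$. Integrals and norms are over $[0,1]$. Put

$$\psi=\sqrt q,\qquad \Sigma=\frac{\sinh2t}{2t},\qquad M=\int q\,\big[(\log q)''\big]_-^2.$$

The left side of the lemma is $\cosh2t+(2\lambda-1)\sinh2t-e^{2t(2\lambda-1)}$. Its maximum over $\lambda$ is

$$h=\cosh2t+\Sigma\log\Sigma-\Sigma.$$

We must show that $h\le\frac12\int\psi'^2+\frac3{80}M$.

*Case $t\ge1$.* Let $\psi_*(z)=e^{t(2z-1)}$. It agrees with $\psi$ at both endpoints, and $\int\psi_*^2=\Sigma$. The hypothesis $(\log q)''\ge-1$ gives $\log(q/\psi_*^2)\le z(1-z)/2$, so $\psi\le e^{1/16}\psi_*$. By convexity and integration by parts,

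$$\frac12\int\psi'^2\ge\frac12\int\psi_*'^2+\int\psi_*'(\psi-\psi_*)'=2t^2\Sigma-4t^2\int\psi_*(\psi-\psi_*)\ge(6-4e^{1/16})\,t^2\Sigma>1.74\,t^2\Sigma.$$

On the other hand, the expansions of $\coth$ and $\sinh$ give

$$\frac{h}{t^2\Sigma}=\frac{2t\coth2t-1+\log\Sigma}{t^2}=\sum_{k\ge1}\Big[\frac8{4t^2+\pi^2k^2}+\frac1{t^2}\log\Big(1+\frac{4t^2}{\pi^2k^2}\Big)\Big].$$

Each term decreases in $t$. At $t=1$, the value is $2\coth2-1+\log(\frac12\sinh2)<1.67$. This settles the case.

*Case $t\le1$.* Put $c=\cosh t<\sqrt3$ and $\Delta=2\sinh t$. Write

$$\psi(z)=c+\Delta(z-\tfrac12)+\eta(z),\qquad\eta(0)=\eta(1)=0.$$

Then $\int\psi'^2=\Delta^2+\|\eta'\|^2$. Since $\Sigma\ge1$,

$$2h=\Delta^2+2(\Sigma\log\Sigma-\Sigma+1)\le\Delta^2+(\Sigma-1)^2.$$

Comparing power series gives $(\sinh t)/t\le(2+c)/3$. Using $c^2\le3$, we obtain

$$\Sigma-1\le\frac{(c-1)(c+3)}3\le\frac{c^2-1}c=\frac{\Delta^2}{4c}.$$

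It is therefore enough to prove

$$\Big(\frac{\Delta^2}{4c}\Big)^2\le\|\eta'\|^2+\frac3{40}M.\tag{8}$$

Let $\beta=\Delta/c\in[0,2]$. Since $(\psi'-\beta\psi)^2\ge0$,

$$-\tfrac12\psi\,(\log q)''=\frac{\psi'^2}\psi-\psi''\ge2\beta\psi'-\beta^2\psi-\eta''.$$

Multiply by $b(z)=z(1-z)$ and integrate. Here $\int b=1/6$ and $\int b^2=1/30$, so the left side is at most $\sqrt{M/120}$ by Cauchy–Schwarz. On the right, integrate by parts and use $\int\eta'=0$. The result is

$$\sqrt{\frac M{120}}\ge\frac{\Delta^2}{6c}+\int\xi\eta',\qquad \xi(z)=b'(z)+2\beta\Big(b(z)-\frac16\Big)+\beta^2\int_{1/2}^zb.$$

Direct integration gives

$$\|\xi\|^2=\frac13-\frac{2\beta^2}{45}+\frac{17\beta^4}{5040}\le\frac13.$$

Two more applications of Cauchy–Schwarz yield

$$\frac{\Delta^2}{6c}\le\frac{\|\eta'\|}{\sqrt3}+\frac13\sqrt{\frac{3M}{40}}\le\frac23\sqrt{\|\eta'\|^2+\frac{3M}{40}},$$

which is (8). ∎
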